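# From Parameter to Discrepancy Uncertainty: Near-Parametric Bayes Regret in Misspecified Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning protects against a misspecified predictive model, but at a statistical price. In contextual linear optimization, a correctly specified regression can have regret of order $1/n$, whereas general guarantees against the best policy in a misspecified class are of order $n^{-1/2}$. We show that, on average over a prior, this price can be reduced to logarithmic factors.

In our model, the cost vector is an affine function of the context plus a bounded residual. The affine coefficients are drawn from a smooth prior on nondegenerate matrices. The law of the residual is unknown and does not depend on that draw, and its conditional mean need not have any smoothness. Take any polytope in $\mathbb R^m$, and $p\ge\max\{4,m+2\}$ features whose density is bounded above and below on a cube. We construct a Bayesian contextual policy whose prior-averaged cost exceeds that of the best affine policy, chosen with knowledge of the distribution, by at most $(\log n)^{O(1)}/n$.

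For a single accept-or-reject decision, we prove two lower bounds. No method improves on $1/n$. Every method that returns an affine predictor has a worst-case gap of order at least $n^{-2/3-\epsilon}$, for every $\epsilon>0$. The second bound covers frequentist decision-focused learning and every posterior over affine predictors. For that problem, a belief about what the model omits is what makes the faster rate possible.

**Keywords:** Contextual Linear Optimization; Decision-Focused Learning; Model Misspecification; Gibbs Posterior; Improper Learning

## 1. Introduction

Contextual linear optimization selects a feasible decision after observing features that are informative about an uncertain cost vector. Estimate-then-optimize (ETO) fits a regression and optimizes against its prediction. Integrated estimate-optimize (IEO) fits the predictor by minimizing the realized decision cost.

Hu et al. (2022) identified a tension between the two. With a correct linear model and a standard margin condition, ETO has regret about $1/n$, while IEO has regret about $n^{-2/3}$. With an incorrect model, ETO need not approach the best policy in the class. IEO still does, but its general guarantee is only $n^{-1/2}$.

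Xie et al. (2026) proposed Bayesian contextual optimization (BCO) to address model uncertainty and misspecification together. They form a Gibbs posterior from the decision cost and optimize against the posterior predictive distribution. A central quantity in their analysis is the *Bayesian–frequentist gap*, the cost of this policy minus the cost of the best single model. Their bounds on the gap contain a misspecification term that need not vanish. It remains to determine how small a Bayesian policy can make the gap, and whether a policy built on one fitted model can do as well.

We study the gap on average over a prior for the model's coefficients and in the worst case over what the model omits. Our contributions are the following.

- **A near-parametric guarantee without smoothness.** Under Assumptions 1 and 2, an explicit Bayesian policy has a prior-averaged gap of at most $(\log n)^{O(1)}/n$ (Theorem 1). The assumptions require a bounded residual, a context density bounded above and below, enough features, and a smooth prior on nondegenerate coefficients. They impose no continuity or realizability condition on the true conditional mean. For each misspecified instance, the bound is eventually negative.

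- **A polynomial separation.** For an accept-or-reject decision, every method that returns an affine predictor has a gap of order at least $n^{-2/3-\epsilon}$, and every method has a gap of order at least $1/n$ (Theorem 2).

- **A comparison inequality.** We bound what the best affine policy can gain from misspecification by a quadratic form with kernel $|x-x'|^{-p/2}$ (Proposition 1). This kernel fails to be square integrable by only a logarithm, which is the source of the rate.

Informally, the mechanism is as follows. Suppose the omitted part of the conditional mean has energy $\mathcal E$ at frequencies of order $k$. On average over the prior, it is worth at most about $k^{-p/2}\mathcal E$ to the best affine policy. A learner who multiplies a noisy estimate of these frequencies by a small factor $s$ gains about $s\mathcal E$ and pays about $s^2k^p/n$ in variance. The choice $s\approx k^{-p/2}$ matches the benchmark at a cost of $1/n$. This works even when the omitted component is far too complex to estimate.

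### 1.1. Related Literature

Three lines of work are closest to ours.

The first concerns rates for decision-focused learning (Elmachtoub and Grigas 2022). El Balghiti et al. (2023) and Hu et al. (2022) prove best-in-class guarantees of order $n^{-1/2}$, up to logarithms. The faster rates of Hu et al. require the class to contain an optimal policy. For binary decisions, empirical minimization has cube-root asymptotics (Kim and Pollard 1990). Smoothing the criterion (Horowitz 1992) or averaging a Gibbs posterior (Jun et al. 2015) improves on this when the distribution is smooth. With $s$ derivatives, the optimal estimation rate is $n^{-s/(2s+1)}$ (Horowitz 1993, Chen and Gao 2025), which corresponds to regret $n^{-2s/(2s+1)}$. Lam and Wang (2026) study when perturbing an empirical optimizer gives a first-order improvement.

Those results hold instance by instance, whereas ours is an average over the affine coefficients. We know of no earlier guarantee near $1/n$, in either sense, that allows nonsmooth misspecification of fixed size.

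The second line concerns leaving the model class. Doing so is known to accelerate learning for curved losses (Audibert 2007) and in some classification problems (Bousquet and Zhivotovskiy 2021). Our regret decomposition is related to the use of calibration and multiaccuracy in omniprediction (Gopalan et al. 2023). The smoothed decision map in Section 3.1 is a perturbed optimizer in the sense of Berthet et al. (2020).

The third line concerns model discrepancy. Gaussian process priors for the omitted part of a model go back to Kennedy and O'Hagan (2001), and Plumlee (2017) makes that part orthogonal to the model. Our criterion is also a form of smoothed analysis (Spielman and Teng 2004). The Sobolev index $p/4$ below is familiar from estimating quadratic functionals (Bickel and Ritov 1988).

Section 2 sets up the problem and Section 3 defines the policy. Section 4 states the guarantees, and Section 5 concludes. The e-companion contains all proofs.

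## 2. Preliminaries

### 2.1. Contextual Linear Optimization

Let $\mathcal Z\subset\mathbb R^m$ be a polytope with nonempty interior and vertex set $\mathcal V$. A decision $z$ costs $Y^\top z$. A finite feasible set is covered by taking its convex hull and, if necessary, working in its affine hull. Write $z(y)$ for the vertex minimizing $y^\top z$, with ties broken by a fixed order.

The context $X$ takes values in $\mathcal X=[-1,1]^p$, and $\tilde x=(1,x)$. A predictor $f:\mathcal X\to\mathbb R^m$ induces the policy $x\mapsto z(f(x))$. The *affine policies* are
$$\pi_\theta(x)=z(\theta\tilde x),\qquad \theta\in\mathbb R^{m\times(p+1)}.$$

Given a posterior over predictors, the Bayesian contextual policy (BCP) of Xie et al. (2026) minimizes the posterior predictive cost. As they observe, for linear costs this is the policy induced by the posterior mean. Hence the BCP of a posterior over affine predictors is an affine policy.

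### 2.2. Model Uncertainty and Misspecification

Decompose the cost vector into its population least-squares fit and a residual:
$$Y=\vartheta\tilde X+U,\qquad \mathbb E[U\tilde X^\top]=0.$$
Let $P$ be the law of $(X,U)$, let $\mu$ be the density of $X$, and call $g(x)=\mathbb E[U\mid X=x]$ the *discrepancy*. The affine model is correct exactly when $g=0$. The risk of a policy and the best-in-class risk are
$$R_\vartheta(\pi)=\mathbb E\big[(\vartheta\tilde X+g(X))^\top\pi(X)\big],\qquad R^\star_\vartheta=\inf_\theta R_\vartheta(\pi_\theta).$$

Nature fixes $P$ and then draws $\vartheta$ from a prior $\rho_0$. The decision-maker knows $\rho_0$, but knows neither $\vartheta$ nor $P$. The data $\mathcal D$ consist of $3n$ independent copies of $(X,Y)$; the factor 3 only simplifies notation.

**Definition 1 (Prior-Averaged Gap).** For a data-driven policy $\hat\pi$,
$$\operatorname{Gap}_n(\hat\pi,P)=\mathbb E_{\vartheta\sim\rho_0}\mathbb E_{\mathcal D}\big[R_\vartheta(\hat\pi)-R^\star_\vartheta\big].$$

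The infimum lies inside the expectation, so the benchmark knows $P$ and is reoptimized for every $\vartheta$. By Section 2.1, it is also the risk of the best posterior over affine predictors.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X,dx)$, and set $\Lambda=\log n$.

## 3. A Bayesian Framework with Discrepancy Uncertainty

### 3.1. The Prior-Averaged Decision Cost

Define
$$\phi(u,x)=\mathbb E_\vartheta\min_{z\in\mathcal Z}(\vartheta\tilde x+u)^\top z,\qquad \psi(u,x)=\mathbb E_\vartheta\, z(\vartheta\tilde x+u),\qquad H(u,x)=-\nabla_u\psi(u,x).$$
Under the assumptions of Section 4, $\psi=\nabla_u\phi$ is smooth and $H$ is positive definite (Lemma EC.1).

If a correction $u:\mathcal X\to\mathbb R^m$ does not depend on $\vartheta$, the predictor $\vartheta\tilde x+u(x)$ has prior-averaged risk
$$\mathcal L(u)=\mathbb E\,\ell(u(X),U,X),\qquad \ell(u,y,x)=\phi(u,x)+(y-u)^\top\psi(u,x).$$
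Note that $\nabla_u\ell=-H(u,x)(y-u)$. We abbreviate
$$H_u(x)=H(u(x),x),\qquad T_u(x)=\psi(u(x),x)-\psi(0,x).$$

### 3.2. Belief Updating and the Policy

Partition $\mathcal X$ into $N^p$ equal cubes, called cells, and let $\Pi$ replace a function by its Lebesgue average on each cell. Identifying kernels with integral operators, set
$$K(x,x')=\big(n^{-1}+|x-x'|^2\big)^{-p/4},\qquad K^\circ=(I-\Pi)K(I-\Pi).$$

**Definition 2 (Discrepancy-Aware BCP).** Fix $\kappa\ge1$ and split the data into three folds of size $n$.

1. On the first fold, compute the least-squares estimate $\hat\vartheta$.
2. On the second fold, let $\hat u$ be the cellwise average of $Y_i-\hat\vartheta\tilde X_i$, with value zero on empty cells.
3. On the third fold, put $\hat U_i=Y_i-\hat\vartheta\tilde X_i-\hat u(X_i)$ and
$$\hat\zeta(x)=\frac\kappa n\sum_iK^\circ(x,X_i)\hat U_i.$$

The policy is $\hat\pi(x)=z(f_{\hat\zeta}(x))$, where
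$$f_\zeta=\hat\vartheta\tilde x+\hat u+H_{\hat u}^{-1}\big[(I-\Pi)T_{\hat u}+\zeta\big].$$

The third step is a Gibbs update. Give the coordinates of $\zeta$ independent centered Gaussian process priors with covariance $K^\circ$. Linearized at $\hat u$, the loss $\ell$ of observation $i$ depends on $\zeta$ through $-\hat U_i^\top\zeta(X_i)$. The Gibbs posterior for this loss, at learning rate $\kappa/n$, tilts the prior by
$$\exp\Big(\frac\kappa n\sum_i\hat U_i^\top\zeta(X_i)\Big).$$
It is Gaussian with mean $\hat\zeta$, so $\hat\pi$ is its BCP. Given the prior expectations $\psi$ and $H$, training requires no nonconvex optimization.

## 4. Theoretical Analysis

### 4.1. Out-of-Sample Guarantee

**Assumption 1 (Design and Residual).** Fix $L>0$ and $M\ge2^p$. The law $P$ belongs to the class $\mathcal P$ defined by $1/M\le\mu\le M$ on $\mathcal X$, $|U|\le L$, and $\mathbb E[U\tilde X^\top]=0$.

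Write $\vartheta=(b,W)$ with $W\in\mathbb R^{m\times p}$. Let $s_{\min}$ and $s_{\max}$ be the smallest and largest of the $m$ singular values of $W$, and let $W^+$ be its pseudoinverse.

**Assumption 2 (Nondegenerate Smooth Prior).** We have $p\ge\max\{4,m+2\}$. For some $a\in(0,1)$, the prior has a $C^\infty$ density that is positive exactly on
$$\mathcal N=\big\{(b,W):\ s_{\min}>a\max\{1,s_{\max}\},\ |W^+b|<1/2\big\}.$$
The density and each of its derivatives are bounded by a multiple of a Gaussian density.

**Remark 1.** A nondegenerate Gaussian multiplied by a suitable smooth cutoff satisfies Assumption 2. The restriction to $\mathcal N$ is substantive. It says that the features can move the affine part of the cost in every direction, so that $\pi_\vartheta$ prescribes every vertex in some context.

For a bounded $F:\mathcal X\to\mathbb R^m$, define the Riesz energy
$$Q(F)=\iint\frac{F(x)^\top F(x')}{|x-x'|^{p/2}}\,dx\,dx'.$$
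It is positive unless $F=0$ almost everywhere.

**Theorem 1 (Near-Parametric Gap).** *Suppose Assumptions 1 and 2 hold. There is $A_0$, depending only on $p$ and $\mathcal Z$, with the following property. Fix $A\ge A_0$, and take $\kappa=\Lambda^A$ and $N=\lceil\Lambda^{A+1}\rceil$. Then for all $n\ge p+1$ and all $P\in\mathcal P$, the policy of Definition 2 satisfies*
$$\operatorname{Gap}_n(\hat\pi,P)\le C\,\frac{(\log n)^{(p+2)(A+1)}}{n}-c\,\frac{Q(g\mu)}{\log n}.$$
*The constants $C,c>0$ depend only on $\mathcal Z,p,\rho_0,L,M$ and $A$.*

The proof is in Section EC.1.2. The first term is uniform over all admissible discrepancies, including those that vary with $n$. The second shows that the policy beats the best affine policy on average once $Q(g\mu)$ exceeds a polylogarithmic multiple of $1/n$.

The main step is the following population inequality.

**Proposition 1 (Comparison with the Best Affine Policy).** *Suppose Assumptions 1 and 2 hold. There is $A_1\ge1$, depending only on $p$ and $\mathcal Z$, such that for every $n\ge3$ and every measurable $u$ with $|u|\le L+1$, writing $F=(g-u)\mu$,*
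$$\mathcal L(u)-\mathbb E_\vartheta R^\star_\vartheta\le\langle F,T_u\rangle+C\Lambda^{A_1}Q(F)-\frac c\Lambda\|u\|^2+\frac Cn.$$

The negative term arises because affine policies have convex decision regions and cannot follow a nonlinear correction. The term $Q(F)$ bounds what they gain by moving their decision boundaries to exploit the remaining discrepancy. In Definition 2, the correction $(I-\Pi)T_{\hat u}$ offsets the first term on the right, and the Gibbs update offsets the second.

### 4.2. Lower Bounds

Call a method *proper* if it returns an affine policy, possibly at random. Least-squares ETO and IEO with any regularizer or surrogate loss are proper when they use affine predictors. So are the maximum a posteriori, Thompson and Bayesian contextual policies of any posterior over affine predictors.

**Theorem 2 (Separation and Optimality).** *Let $m=1$ and $\mathcal Z=[0,1]$, and suppose Assumptions 1 and 2 hold.*

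*(a) For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $n$, every proper method satisfies*
$$\sup_{P\in\mathcal P}\operatorname{Gap}_n(\hat\pi,P)\ge c_\epsilon\, n^{-2/3-\epsilon}.$$

*(b) There is $c>0$ such that, for all $n$, every method satisfies $\sup_{P\in\mathcal P}\operatorname{Gap}_n(\hat\pi,P)\ge c/n$.*

The proof is in Section EC.1.3. For this problem, the optimal gap is therefore $1/n$ up to logarithms. Every proper method misses it by a factor of at least $n^{1/3-o(1)}$, for each $p\ge4$.

## 5. Concluding Remarks

Under our assumptions, and on average over the prior, protection against arbitrary bounded misspecification costs only logarithmic factors over the parametric rate. In the accept-or-reject problem, no belief confined to the affine model achieves this.

The result has limits. It is an average over $\vartheta$, so gains for some coefficients may offset losses for others, and $P$ may not depend on the realized $\vartheta$. The constants and the power of the logarithm grow with $p$ and $\mathcal Z$, and we make no claim about moderate sample sizes. Our proofs do not cover nonlinear model classes, degenerate priors, or $p<\max\{4,m+2\}$.

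## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.

Bickel, P. J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50.

Bousquet, O., and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference* 10.

Chen, X., and Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Dai, F., and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

El Balghiti, O., Elmachtoub, A. N., Grigas, P., and Tewari, A. (2023). Generalization bounds in the predict-then-optimize framework. *Mathematics of Operations Research* 48.

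Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68.

Frank, R. L., and Lieb, E. H. (2012). A new, rearrangement-free proof of the sharp Hardy–Littlewood–Sobolev inequality. In *Spectral Theory, Function Spaces and Inequalities*. Birkhäuser.

Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science* 68.

Jun, S. J., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *Journal of Econometrics* 187.

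Kennedy, M. C., and O'Hagan, A. (2001). Bayesian calibration of computer models. *Journal of the Royal Statistical Society B* 63.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Lam, H., and Wang, T. (2026). Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

Plumlee, M. (2017). Bayesian calibration of inexact computer models. *Journal of the American Statistical Association* 112.

Rubin, B. (1999). Inversion and characterization of the hemispherical transform. *Journal d'Analyse Mathématique* 77.

Spielman, D. A., and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51.

Xie, Z., Abdin, A., and Fang, Y. (2026). From frequentist to Bayesian contextual optimization. arXiv:2609.27534.

---

# E-Companion

## EC.1. Omitted Proofs

Constants $C,c>0$ may change between lines and depend only on the quantities listed in Theorem 1. "Bounded" means bounded by such a constant. Define
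$$\operatorname{sub}(y,z)=y^\top(z-z(y)),\qquad \Delta(y)=\min_{z\in\mathcal V\setminus\{z(y)\}}\operatorname{sub}(y,z),$$
$$d(\vartheta,\theta)=\operatorname{vol}\{x\in\mathcal X:\pi_\theta(x)\ne\pi_\vartheta(x)\}.$$
For each edge $[z,z']$ of $\mathcal Z$, put $e=z'-z$. Fix $y_e\perp e$ with $y_e^\top(z''-z)\ge1$ for all other vertices $z''$.

### EC.1.1. Supplementary Results

**Lemma EC.1 (The Prior).**

*(a) For $x,x'\in\mathcal X$ with $|x-x'|\ge1/2$, the density of $(\vartheta\tilde x,\vartheta\tilde x')$ is bounded below on each bounded set, uniformly in $x,x'$.*

*(b) The map $\psi$ is smooth on $\mathbb R^m\times\mathbb R^p$, with each derivative bounded. For $x\in\mathcal X$, the matrix $H(u,x)$ is positive definite.*

*(c) For each $x\in\mathcal X$, $\mathbb P_\vartheta(\Delta(\vartheta\tilde x)\le s)\le Cs$. For each $\vartheta\in\mathcal N$, $\operatorname{vol}\{x\in\mathcal X:\Delta(\vartheta\tilde x)\le s\}\le Cs$.*

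*(d) For bounded $u$ and any $t\in L^2$, with $F=(g-u)\mu$,*
$$\mathcal L(u+t)\le\mathcal L(u)-\langle F,H_ut\rangle+C\|t\|^2.$$

*Proof.* (a) Choose $(b,W_1)$ taking any prescribed values at $x$ and $x'$. Since $p\ge m+2$, some $W_2$ with orthonormal rows annihilates both points. For large $s$, the matrix $(b,W_1+sW_2)$ lies in the open set $\mathcal N$ and takes the same values. The density is an integral of $\rho_0$ over this fiber, so it is positive. By Fatou's lemma it is lower semicontinuous in the points and the values. Compactness gives the bound.

(b) Write $\psi(u,x)=\iint z(y)\rho_0(y-u-Wx,W)\,dy\,dW$ and differentiate under the integral. For $v\ne0$, the concave function $y\mapsto\min_zy^\top z$ is not affine along direction $v$, because $\mathcal Z$ has interior. Minus its second derivative in that direction is therefore a nonzero positive measure. The quantity $v^\top Hv$ integrates against this measure the density of $\vartheta\tilde x+u$, which is positive everywhere by (a).

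(c) The inequality $\Delta(\vartheta\tilde x)\le s$ implies $|(z-z')^\top\vartheta\tilde x|\le s$ for some distinct vertices. For fixed $x$, this linear form has a bounded density. For fixed $\vartheta\in\mathcal N$, its gradient in $x$ has norm at least $c$.

(d) Suppressing $x$, the pointwise increment is
$$\big[\phi(u+t)-\phi(u)-t^\top\psi(u+t)\big]+(g-u)^\top\big[\psi(u+t)-\psi(u)\big].$$
Apply Taylor's theorem and (b). ∎

**Lemma EC.2 (The Kernel).**

*(a) For $F$ supported in $\mathcal X$, $c\|F\|^2_{H^{-p/4}(\mathbb R^p)}\le Q(F)\le C\|F\|^2$. In particular, $|\langle F,h\rangle|\le C_hQ(F)^{1/2}$ for each smooth $h$ on $\mathbb R^p$.*

*(b) For bounded $F$, $Q(F)\le\langle F,KF\rangle+C\Lambda/n$.*

*(c) The operator $K^\circ$ is positive semidefinite, $\|K^\circ\|_{\rm HS}^2\le C\Lambda$, and $\|K^\circ\|_{\rm op}\le C/N$.*

*Proof.* The function $|x|^{-p/2}$ is locally integrable, and its Fourier transform is a positive multiple of itself. This gives (a).

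For (b), since $p\ge4$, the $L^1$ distance between the two kernels is at most
$$C\int_0^{n^{-1/2}}s^{p/2-1}ds+\frac Cn\int_{n^{-1/2}}^Cs^{p/2-3}ds\le\frac{C\Lambda}n.$$

For (c), $K$ is a mixture of Gaussian kernels, and
$$\|K^\circ\|_{\rm HS}^2\le\|K\|^2_{\rm HS}\le C\int_0^C(n^{-1}+s^2)^{-p/2}s^{p-1}ds\le C\Lambda.$$
Finally, $|\nabla_xK|\le C|x-x'|^{-p/2-1}$ is integrable. The Poincaré inequality on each cell gives $\|(I-\Pi)Kh\|\le CN^{-1}\|\nabla Kh\|\le CN^{-1}\|h\|$. ∎

Let $\mathbb S$ be the unit sphere in $\mathbb R^{p+1}$, with uniform probability measure $\nu$. For $f\in L^2(\nu)$, let $f_k$ be its spherical harmonic component of degree $k$, and set
$$\|f\|_-^2=\sum_k(1+k)^{-p/2}\|f_k\|_2^2.$$
This is a norm for $H^{-p/4}(\mathbb S)$. Write $1_w(\xi)=\mathbb I\{w^\top\xi>0\}$. We use four classical facts.

- **(S1)** The transform $f\mapsto\big(w\mapsto\int f1_w\,d\nu\big)$ multiplies $f_k$ by a number of size $O((1+k)^{-(p+1)/2})$ (Rubin 1999).

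- **(S2)** The kernel $(1-\xi^\top\xi')^{-p/4}$ multiplies $f_k$ by a positive constant times $\Gamma(k+p/4)/\Gamma(k+3p/4)$ (see Frank and Lieb 2012). Its quadratic form is therefore comparable to $\|f\|_-^2$.

- **(S3)** Let $\alpha$ be a smooth cutoff equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. The kernel $\Phi_j$ of $V_jf=\sum_k\alpha(k/2^j)f_k$ satisfies
$$|\nabla_w^l\Phi_j(w,\xi)|\le C2^{j(p+l)}(1+2^j|w-\xi|)^{-p-2},\qquad l=0,1$$
(Dai and Xu 2013, Section 2.6).

- **(S4)** For a uniformly random orthogonal matrix $O$, Schur orthogonality gives
$$\mathbb E_O\Big(\int f\cdot(h\circ O)\,d\nu\Big)^2=\sum_k\frac{\|f_k\|_2^2\|h_k\|_2^2}{\dim_k}\le C\|f\|_-^2\|h\|_2^2.$$
Here $\dim_k\ge c(1+k)^{p-1}$ is the dimension of the harmonics of degree $k$.

### EC.1.2. Omitted Proofs in Section 4.1

We first show that affine policies pay for not following a nonlinear predictor.

**Lemma EC.3.** *Let $u$ be bounded and let $\vartheta\mapsto\theta(\vartheta)$ be measurable. Set*
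$$S=\mathbb E_\vartheta\int_{\mathcal X}\operatorname{sub}\big(\vartheta\tilde x+u(x),\pi_{\theta(\vartheta)}(x)\big)\,dx,$$
*and let $\operatorname{dist}(u)$ be the $L^2$ distance from $u$ to the affine functions. Then*

*(a) $\mathbb E_\vartheta\,d(\vartheta,\theta(\vartheta))^2\le C(S+\|u\|^2)$;*

*(b) $\operatorname{dist}(u)^2\le C(\Lambda S)^{2/3}\|u\|^{2/3}+Cn^{-2}$.*

*Proof.* (a) By Lemma EC.1(c), for every $s>0$,
$$\int\operatorname{sub}(\vartheta\tilde x,\pi_\theta(x))\,dx\ge s\,(d(\vartheta,\theta)-Cs).$$
The left side is thus at least $c\,d(\vartheta,\theta)^2$.

Let $D_0$ be the diameter of $\mathcal Z$. We have $\operatorname{sub}(y,z)\le\operatorname{sub}(y+u,z)+D_0|u|$. Also $\operatorname{sub}(y,z)\ge\Delta(y)$ for each vertex $z\ne z(y)$. Together these give
$$\operatorname{sub}(y,z)\le2\operatorname{sub}(y+u,z)+D_0|u|\,\mathbb I\{\Delta(y)\le2D_0|u|\}.$$
Put $y=\vartheta\tilde x$, integrate, and use Lemma EC.1(c) again.

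(b) Let $(x_+,x_-)$ be uniform on the pairs in $\mathcal X^2$ at distance more than $1/2$, and let $x_0$ be their midpoint. Any two of these three points have a bounded joint density. For scalar $v$, put $\mathsf Dv=v(x_+)+v(x_-)-2v(x_0)$.

*Step 1: second differences detect nonlinearity.* We claim that
$$\operatorname{dist}(v)^2\le C\,\mathbb E(\mathsf Dv)^2.\tag{EC.1}$$
Averaging over $x_-$ given $x_+$ yields $\mathbb E[\mathsf Dv\mid x_+]=v(x_+)+\mathsf Kv(x_+)$. The operator $\mathsf K$ has a bounded kernel, so it is compact. Thus
$$\|v\|\le C\big(\mathbb E(\mathsf Dv)^2\big)^{1/2}+\|\mathsf Kv\|.$$

The null space of $\mathsf D$ consists of the affine functions. Indeed, suppose $\mathsf Dv=0$ and differentiate in the sense of distributions. One derivative in $x_+$ and one in $x_-$ give $(\nabla^2v)(x_0)=0$. Two derivatives in $x_+$ then give $(\nabla^2v)(x_+)=0$, and $x_+$ ranges over the whole open cube.

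If (EC.1) failed, there would be unit vectors $v_j$, orthogonal to the affine functions, with $\mathsf Dv_j\to0$. By compactness of $\mathsf K$ and the last display, a subsequence would be Cauchy. Its limit would be a nonzero affine function orthogonal to the affine functions, which is impossible.

*Step 2: a pattern that no affine policy produces.* Fix an edge $[z,z']$ and a triple of points. Put
$$D=\mathsf D(e^\top u),\qquad \bar u=\sum_{i\in\{+,-,0\}}|u(x_i)|,\qquad y_i=\vartheta\tilde x_i+u(x_i).$$
Then $|D|\le C\bar u\le C$. Suppose $D>0$; if $D<0$, exchange $z$ and $z'$.

For a large constant $C_0$, consider the event that both $e^\top y_\pm$ lie in $[D/8,D/4]$ and the components of $y_\pm$ orthogonal to $e$ lie within distance 1 of $C_0y_e$. By Lemma EC.1(a), this event has prior probability at least $cD^2$.

On this event, $2e^\top y_0=e^\top(y_++y_-)-D\in[-3D/4,-D/2]$. All three $y_i$ lie within a distance of $C_0y_e$ that is bounded independently of $C_0$. For large $C_0$, the optimal vertices at $(y_+,y_0,y_-)$ are therefore $(z,z',z)$, each with margin at least $|D|/8$.

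The set $\{x:\pi_\theta(x)=z\}$ is convex for every $\theta$. Hence, on this event,
$$\sum_i\operatorname{sub}\big(y_i,\pi_{\theta(\vartheta)}(x_i)\big)\ge|D|/8,\qquad \max_i|e^\top\vartheta\tilde x_i|\le C_1\bar u.$$

*Step 3: integration.* For $\tau>0$, let $\mathcal E_\tau=\{\max_i|e^\top\vartheta\tilde x_i|\le C_1\tau\}$. For fixed $\vartheta\in\mathcal N$, this event confines each point to a slab of volume at most $C\tau$. In term $i$ below, integrate out one of the other two points. This gives
$$c\,\mathbb E\big[|D|^3;\bar u\le\tau\big]\le\mathbb E\Big[\sum_i\operatorname{sub}\big(y_i,\pi_{\theta(\vartheta)}(x_i)\big);\mathcal E_\tau\Big]\le C\tau S.$$

Put $p_\tau=\mathbb P(\tau/2<\bar u\le\tau)$. By Hölder's inequality,
$$\mathbb E\big[D^2;\tau/2<\bar u\le\tau\big]\le CS^{2/3}(\tau^2p_\tau)^{1/3}.$$
There are $O(\Lambda)$ dyadic values of $\tau$ in $[1/n,C]$, and $\sum_\tau\tau^2p_\tau\le C\|u\|^2$. A second use of Hölder's inequality yields
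$$\mathbb ED^2\le C(\Lambda S)^{2/3}\|u\|^{2/3}+Cn^{-2}.$$
Apply (EC.1) to $e^\top u$ and sum over the edges, whose directions span $\mathbb R^m$. ∎

Next we bound the gain from moving one hyperplane. We repeatedly use $(s-\beta)_+\le s^2/(4\beta)$ for $\beta>0$.

**Lemma EC.4.** *Let $f:\mathbb S\to\mathbb R$ be bounded, let $J(w)=\int f1_w\,d\nu$, and let $\eta\in(0,1)$. Then*
$$\int\sup_{w'\in\mathbb S}\big\{|J(w')-J(w)|-\eta|w'-w|^2\big\}\,d\nu(w)\le C\Lambda^2\eta^{-p}\|f\|_-^2+C/n.$$

*Proof.* The function $J$ is $C$-Lipschitz, so pairs with $|w'-w|\le1/n$ contribute at most $C/n$. By (S3), $\|J-V_iJ\|_\infty\le C2^{-i}$.

Put $J_0=V_0J$ and $J_j=(V_j-V_{j-1})J$ for $j\ge1$. Fix a dyadic $r\in[1/n,2]$ and define
$$o_j(w)=\sup_{|w'-w|\le r}|J_j(w')-J_j(w)|.$$
Since $J_j=V_{j+1}J_j$, (S3) and the Cauchy–Schwarz inequality give
$$|J_j(w')|^2+4^{-j}|\nabla J_j(w')|^2\le C\int\frac{2^{jp}\,|J_j(\xi)|^2}{(1+2^j|w'-\xi|)^{p+2}}\,d\nu(\xi).$$
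Take the supremum over $|w'-w|\le r$ and integrate in $w$. The result is at most $C(1+2^jr)^p\|J_j\|_2^2$. Using the gradient when $2^jr\le1$, and the function itself otherwise, we obtain
$$\int o_j^2\,d\nu\le C\big[(2^jr)^2+(2^jr)^p\big]\|J_j\|_2^2.\tag{EC.2}$$

Choose $i\ge0$ with $2^i\le C/(\eta r^2)$ and $2\|J-V_iJ\|_\infty\le\eta r^2/8$. Then $i+1\le C\Lambda/\eta$. For $r/2<|w'-w|\le r$, the expression in braces is at most
$$\sum_{j\le i}o_j(w)-\frac{\eta r^2}8\le\frac{2(i+1)}{\eta r^2}\sum_{j\le i}o_j(w)^2.$$
For $j\le i$ we have $r^2\le C2^{-j}/\eta$. Hence (EC.2) implies
$$r^{-2}\int o_j^2\,d\nu\le C\eta^{-(p-2)/2}\,2^{j(p+2)/2}\|J_j\|_2^2.$$
Since $(p+2)/2-(p+1)=-p/2$, (S1) gives $\sum_j2^{j(p+2)/2}\|J_j\|_2^2\le C\|f\|_-^2$. Sum over the $O(\Lambda)$ values of $r$. ∎

We now pass from one hyperplane to a general polytope.

**Lemma EC.5.** *There is $A_2$, depending only on $p$ and $\mathcal Z$, such that for bounded $F$ and $\eta\in(0,1)$,*
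$$\mathbb E_\vartheta\sup_\theta\big\{\langle F,\pi_\vartheta-\pi_\theta\rangle-\eta\,d(\vartheta,\theta)^2\big\}\le C\Lambda^2\eta^{-A_2}Q(F)+C/n.$$

*Proof.* *Step 1: transfer to the sphere.* Affine policies depend on $x$ only through $\xi=\tilde x/|\tilde x|$. For a vertex $z$, let $f$ be the $\nu$-density of the image of $z^\top F(x)\,dx$ under this map. Then $f$ is bounded. Moreover $\|f\|_-^2\le CQ(F)$, by Lemma EC.2(a) and the invariance of Sobolev spaces under smooth changes of coordinates. Also, $\langle F,\pi_\vartheta-\pi_\theta\rangle$ is the sum over vertices of
$$\int f\,\big(\mathbb I\{z(\vartheta\xi)=z\}-\mathbb I\{z(\theta\xi)=z\}\big)\,d\nu.$$
We divide the penalty equally among the boundedly many terms that arise below, and treat one vertex at a time.

Every $\vartheta\in\mathcal N$ lies in a set $\mathcal W$ of $m\times(p+1)$ matrices with bounded condition number, which is invariant under $\vartheta\mapsto\vartheta O$. Each supremum below is nonnegative. Its prior expectation is therefore at most $C$ times its integral over $\mathcal W$ with respect to $\gamma$, a centered Gaussian law with i.i.d. entries whose density dominates $\rho_0$ up to a constant.

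We use the following consequence of (S4). Suppose a family $\mathcal G$ has $\|h\|_2^2\le Cr^2$ for all $h\in\mathcal G$, and contains an $L^1$-net of size $M_0$ and accuracy $\beta/(2\|f\|_\infty)$. Then
$$\mathbb E_O\sup_{h\in\mathcal G}\Big(\Big|\int f\cdot(h\circ O)\,d\nu\Big|-\beta\Big)_+\le\frac{CM_0r^2}\beta\|f\|_-^2.\tag{EC.3}$$

*Step 2: large displacements.* Fix a small constant $d_0>0$ and consider $d(\vartheta,\theta)\ge d_0$. Up to null sets, a decision region is empty or an intersection of at most $|\mathcal V|$ hemispheres. Differences of indicators of such sets form a rotation-invariant family. It has $L^1$-nets of accuracy $c\eta$ and size at most $(C/\eta)^{2p|\mathcal V|}$. Apply (EC.3) with $r=1$ and $\beta=c\eta d_0^2$.

*Step 3: small displacements move each edge normal only slightly.* Suppose $d(\vartheta,\theta)<d_0$, and fix an edge $[z,z']$. For a small constant $c_1$, consider the point
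$$x^*=-W^+b+c_1s_{\max}W^+y_e.$$
It satisfies $|x^*|\le3/4$ and $\vartheta\tilde x^*=c_1s_{\max}y_e$. On a ball of constant radius about $x^*$, the policy $\pi_\vartheta$ chooses $z$ where $e^\top\vartheta\tilde x>0$ and $z'$ where $e^\top\vartheta\tilde x<0$.

If $\theta^\top e=0$, the tie-breaking rule never lets $\pi_\theta$ choose one of $z,z'$. This is impossible for small $d_0$. So we may let $w_e,w_e'\in\mathbb S$ be the directions of $\vartheta^\top e$ and $\theta^\top e$. On the ball, the two policies disagree wherever $w_e^\top\tilde x$ and $w_e'^\top\tilde x$ have opposite signs.

Write $w_e'=w_e\cos\alpha+v\sin\alpha$, with $v\perp w_e$ a unit vector. On a fixed fraction of the disc cut from the ball by $w_e^\top\tilde x=0$, we have $|v^\top\tilde x|\ge c$. On one side of these points, the signs are opposite throughout a layer of thickness $c\alpha$. Therefore
$$\max_e|w_e'-w_e|\le C\,d(\vartheta,\theta).\tag{EC.4}$$

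*Step 4: facets and corners.* Let $e_1,\dots,e_E$ be the edges leaving $z$, with normals $w_l$ and $w'_l$ as in Step 3. Almost everywhere,
$$\mathbb I\{z(\theta\xi)=z\}=\prod_l1_{w_l'}(\xi),$$
and likewise for $\vartheta$. The edges are pairwise linearly independent. For $\vartheta\in\mathcal W$, the angle between $w_k$ and $\pm w_l$ is thus bounded below when $k\ne l$.

Let $e_{k|l}$ be the component of $e_k$ orthogonal to $e_l$, and define
$$\chi_l(\xi)=\prod_{k\ne l}\mathbb I\{e_{k|l}^\top\vartheta\xi>0\},\qquad \Xi_{w'}=\prod_l1_{w_l'}-\prod_l1_{w_l}-\sum_l\chi_l\,(1_{w_l'}-1_{w_l}).$$
By (EC.4), we may replace the penalty by $c\eta\max_l|w_l'-w_l|^2$, and treat the facet terms $\chi_l(1_{w'_l}-1_{w_l})$ and the corner term $\Xi_{w'}$ separately.

*Step 5: the corner term.* Let $\max_l|w'_l-w_l|\le r\le Cd_0$. We claim that, for a large constant $C_2$, the function $\Xi_{w'}$ vanishes unless $|w_l^\top\xi|\le C_2r$ for at least two indices $l$.

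If $|w_l^\top\xi|>r$ for all $l$, no sign changes and the claim is clear. Otherwise, suppose $|w_l^\top\xi|\le r$ and $|w_k^\top\xi|>C_2r$ for all $k\ne l$. Then $w_k^\top\xi$, $w_k'^\top\xi$ and $e_{k|l}^\top\vartheta\xi$ have the same sign for each $k\ne l$, so again $\Xi_{w'}(\xi)=0$.

Two slabs of widths $r_1,r_2$, whose normals meet at an angle bounded away from $0$ and $\pi$, intersect in measure at most $Cr_1r_2$. Hence $\|\Xi_{w'}\|_2^2\le Cr^2$.

Now take another tuple $w''$ within $r$ of $w$. Wherever $\Xi_{w'}\ne\Xi_{w''}$, some $1_{w'_l}$ differs from $1_{w''_l}$, and $|w_k^\top\xi|\le C_2r$ for some $k\ne l$. Consequently
$$\|\Xi_{w'}-\Xi_{w''}\|_1\le Cr\max_l|w_l'-w_l''|.$$
This family therefore has an $L^1$-net of accuracy $c\eta r^2$ and size $(C/\eta)^{pE}$.

Replacing $\vartheta$ by $\vartheta O$ composes the family with $O$, and $\gamma$ is invariant under this change. Apply (EC.3) with $\beta=c\eta r^2$ to each dyadic shell $r/2<\max_l|w'_l-w_l|\le r$ with $r\ge1/n$. These shells contribute at most $C\Lambda\eta^{-pE-1}\|f\|_-^2$ in total. Smaller displacements contribute at most $C/n$.

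*Step 6: the facet terms.* Extend the integral from $\mathcal W$ to all matrices. Under $\gamma$, the direction $w_l$ is uniform on $\mathbb S$. It is independent of $\chi_l$, because $e_{k|l}\perp e_l$. Conditioning on $\chi_l$ and applying Lemma EC.4 bounds the contribution of facet $l$ by
$$C\Lambda^2\eta^{-p}\,\mathbb E_\gamma\|f\chi_l\|_-^2+C/n.$$

It remains to show that $\mathbb E_\gamma\|f\chi_l\|_-^2\le C\|f\|_-^2$. The Gaussian vectors $\vartheta\xi$ and $\vartheta\xi'$ have correlation $t=\xi^\top\xi'$. A Hermite expansion therefore gives
$$\mathbb E_\gamma\,\chi_l(\xi)\chi_l(\xi')=\sum_j\alpha_jt^j,\qquad \alpha_j\ge0,\qquad \sum_j\alpha_j\le1.$$
Write $(1-t)^{-p/4}=\sum_jc_jt^j$. The ratio $c_{j+1}/c_j=(j+p/4)/(j+1)$ is at least 1, because $p\ge4$. So the $j$th coefficient of the product of the two series is at most $c_j$. Each kernel $t^j$ is positive semidefinite, and (S2) gives the claim. ∎

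**Proof of Proposition 1.** Fix $\epsilon'>0$. Choose a measurable $\theta(\vartheta)$ with $R_\vartheta(\pi_{\theta(\vartheta)})\le R^\star_\vartheta+\epsilon'$. This is possible because the functions $\vartheta\mapsto R_\vartheta(\pi_\theta)$ lie in a finite-dimensional space, so the infimum may be taken over a countable set.

Write $\vartheta\tilde x+g=(\vartheta\tilde x+u)+(g-u)$, and average over the prior. With $S$ as in Lemma EC.3,
$$\mathcal L(u)-\mathbb E_\vartheta R_\vartheta(\pi_{\theta(\vartheta)})\le-\frac SM+\langle F,T_u\rangle+\mathbb E_\vartheta\langle F,\pi_\vartheta-\pi_{\theta(\vartheta)}\rangle.\tag{EC.5}$$

Since $g$ is orthogonal to the affine functions in $L^2(\mu)$, we have $\mathbb E[u(X)\tilde X^\top]=-\int F\tilde x^\top dx$. By Lemma EC.2(a), this matrix has norm at most $CQ(F)^{1/2}$. The $L^2(\mu)$ projection of $u$ on the affine functions obeys the same bound. Hence $\|u\|^2\le C(\operatorname{dist}(u)^2+Q(F))$. Lemma EC.3(b) and Young's inequality now give
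$$\|u\|^2\le C\big(\Lambda S+Q(F)+n^{-2}\big).\tag{EC.6}$$

By Lemma EC.3(a), $\mathbb E_\vartheta\,d(\vartheta,\theta(\vartheta))^2$ is also at most a constant times the right side of (EC.6). Apply Lemma EC.5 with $\eta=c/\Lambda$ for a small enough $c$. The last term in (EC.5) is then at most
$$\frac S{2M}+C\Lambda^{A_2+2}Q(F)+\frac Cn.$$
Bound the remaining $-S/(2M)$ by (EC.6), set $A_1=A_2+2$, and let $\epsilon'\downarrow0$. ∎

**Proof of Theorem 1.** Take $A_0=A_1+1$. Since $\mathbb E|\vartheta|<\infty$, the gap of any policy is bounded, and so is $Q(g\mu)$. We may therefore assume that $n$ is large.

The least-squares error $\delta=\hat\vartheta-\vartheta$ depends only on the pairs $(X_i,U_i)$. The same is then true of $\hat u$ and $\hat\zeta$. All three are independent of $\vartheta$. Thus the prior-averaged risk of $\hat\pi$, given these pairs, is $\mathcal L(\hat u+t)$, where
$$t=\delta\tilde x+H_{\hat u}^{-1}\big[(I-\Pi)T_{\hat u}+\hat\zeta\big].$$

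Put $F=(g-\hat u)\mu$ and $\varepsilon_n=(N^p\Lambda/n)^{1/2}$. Each cell has probability at least $cN^{-p}$. By Hoeffding's and Chernoff's inequalities, with probability at least $1-C/n$ over the first two folds,
$$|\delta|\le C\varepsilon_n,\qquad \|\Pi F\|_\infty\le C\varepsilon_n,\qquad \|\hat u\|_\infty\le L+1.$$
The complementary event contributes at most $C/n$. Condition on these two folds, on the good event. Then $H_{\hat u}^{-1}$ is bounded.

Write $q=\langle F,K^\circ F\rangle$. Splitting $F=(I-\Pi)F+\Pi F$ and using Lemma EC.2 gives
$$Q(F)\le2q+C\varepsilon_n^2,\qquad \|K^\circ F\|^2\le Cq/N.\tag{EC.7}$$

Over the third fold,
$$\mathbb E\hat\zeta=\kappa K^\circ(F-\mu\,\delta\tilde x),\qquad \mathbb E\|\hat\zeta-\mathbb E\hat\zeta\|^2\le\frac{C\kappa^2\|K^\circ\|^2_{\rm HS}}n\le C\kappa^2\varepsilon_n^2.$$
Since $\hat u$ is constant on cells, Lemma EC.1(b) gives $\|T_{\hat u}\|\le C\|\hat u\|$ and $\|(I-\Pi)T_{\hat u}\|\le C\|\hat u\|/N$. Consequently
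$$\mathbb E\|t\|^2\le C\big(\kappa^2q/N+\|\hat u\|^2/N^2+\kappa^2\varepsilon_n^2\big).\tag{EC.8}$$

Add Lemma EC.1(d) and Proposition 1, both at $u=\hat u$:
$$\begin{aligned}\mathbb E\mathcal L(\hat u+t)-\mathbb E_\vartheta R_\vartheta^\star\le{}&-\kappa q-\frac c\Lambda\|\hat u\|^2+C\Lambda^{A_1}Q(F)+C\,\mathbb E\|t\|^2+\frac Cn\\&+\langle\Pi F,T_{\hat u}\rangle-\langle F,H_{\hat u}\delta\tilde x\rangle+\kappa\langle K^\circ F,\mu\,\delta\tilde x\rangle.\end{aligned}$$

We bound the three terms on the second line in turn. The first is at most $C\varepsilon_n\|\hat u\|$. For the second, $|H_{\hat u}(x)-H(0,x)|\le C|\hat u(x)|$, and $H(0,x)$ is smooth in $x$. By Lemma EC.2(a), it is at most $C\varepsilon_n(\|\hat u\|+Q(F)^{1/2})$. The third is at most $C\kappa\varepsilon_n(q/N)^{1/2}$.

We have $\Lambda^{A_1}/\kappa\to0$, $\kappa/N\to0$ and $\Lambda/N^2\to0$. For large $n$, (EC.7), (EC.8) and Young's inequality therefore give
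$$\mathbb E\mathcal L(\hat u+t)-\mathbb E_\vartheta R_\vartheta^\star\le-\frac\kappa2q-\frac c{2\Lambda}\|\hat u\|^2+C\kappa^2\varepsilon_n^2.$$
Finally, $Q(g\mu)\le2Q(F)+C\|\hat u\|^2\le C(q+\|\hat u\|^2+\varepsilon_n^2)$, and $\kappa^2\varepsilon_n^2\le C\Lambda^{(p+2)(A+1)}/n$. ∎

### EC.1.3. Omitted Proofs in Section 4.2

**Proof of Theorem 2.** Let $X$ be uniform on $\mathcal X$, and write $x=(x_1,x_\perp)$.

**(a)** The construction keeps the best affine policy from tilting, so that learning it becomes a one-dimensional problem.

*Step 1: the discrepancy.* Fix an odd integer $B\ge7$. Form a Cantor set $\mathcal C\subset[-1/2,1/2]$ by repeatedly dividing each retained interval into $B$ equal parts and deleting the open middle one. Constants in this part may depend on $B$.

Every interval of length $2s$ in $[-1/2,1/2]$ contains a $B$-adic interval of length at least $s/B$, whose middle part misses $\mathcal C$. Hence
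$$\text{the average of }\operatorname{dist}(\cdot,\mathcal C)\text{ over such an interval is at least }cs.\tag{EC.9}$$

Let $h=B^{-k}$ be the largest such power with $h\le c_0n^{-1/3}$, where $c_0$ is small. Among the retained intervals of length $h$ inside $[-1/4,1/4]$, select every fourth one. The selected intervals are at least $3h$ apart. Their total length is at least
$$c(1-1/B)^k=ch^{\epsilon_B},\qquad \epsilon_B=\frac{\log(B/(B-1))}{\log B}.$$

For each selected $I$, choose a $(C/h)$-Lipschitz function $\Psi_I$ with $|\Psi_I|\le1$. Take it to be odd about the center of $I$, equal to $1$ and $-1$ at the two endpoints, and supported within distance $h$ of $I$. Given signs $\sigma_I$ and a small constant $a_0>0$, define on $[-1/2,1/2]$
$$\Phi=a_0\operatorname{dist}(\cdot,\mathcal C)+2h^2\sum_I\sigma_I\Psi_I.$$
Extend $\Phi$ to $[-1,1]$ by a fixed $Ca_0$-Lipschitz function, so that $\Phi(\pm1)=0$ and $\int\Phi=0$.

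Put $g(x)=\Phi'(x_1)$. This function is orthogonal to the affine functions, and $|g|\le C(a_0+h)\le L/2$. Let $U\in\{-L,L\}$ have conditional mean $g$. The resulting law belongs to $\mathcal P$.

*Step 2: two instances with incompatible optima.* Consider coefficients of the form
$$\vartheta\tilde x=\beta(x_1-t_0)+v^\top x_\perp,\qquad \beta\in[1,2],\qquad |v|\le c_2a_0,$$
with $t_0$ in a selected interval $I$ and $c_2$ small. They lie in a fixed compact subset of $\mathcal N$, so together they have prior mass at least $ch^{\epsilon_B}$.

Fix such a $\vartheta$ and all signs other than $\sigma_I$. Let $R_+,R_-,R_0$ be the risks for $\sigma_I=1,-1,0$. Then $R_++R_-=2R_0$. Put
$$\pi^0=\mathbb I\{x_1<t_0\},\qquad b_0=\mathbb E\big[\beta(X_1-t_0)\pi^0(X)\big].$$
We claim that $R_0(\pi)\ge b_0$ for every affine policy $\pi$.

By (EC.4), there is a constant $d_1>0$ such that one of two cases holds.

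- The policy $\pi$ differs from $\pi^0$ with probability at least $d_1$. Then $R_0(\pi)-b_0\ge cd_1^2-C(|v|+a_0+h)$, which is nonnegative when $a_0$ and $c_0$ are small.

- Almost everywhere, $\pi=\mathbb I\{x_1<T\}$, where $T=t+\tau^\top x_\perp$ takes values in $[-1/2,1/2]$.

In the second case, integrating over $x_1$ gives
$$2\big(R_{\sigma_I}(\pi)-b_0\big)=\mathbb E\Big[\frac\beta2(T-t_0)^2+\Phi(T)\Big]+\frac{v^\top\tau}3.\tag{EC.10}$$

Take $\sigma_I=0$. The remaining perturbations in $\Phi$ are bounded by $2h^2$ and vanish within distance $2h$ of $t_0$, so the quadratic term dominates them pointwise. Next, condition on all coordinates of $X_\perp$ except one with the largest $|\tau_j|$. Then (EC.9) gives $\mathbb E\operatorname{dist}(T,\mathcal C)\ge c|\tau|$. So (EC.10) is at least $(ca_0-|v|)|\tau|\ge0$, which proves the claim.

For $\sigma_I=\pm1$, take $\tau=0$ and let $t$ be the endpoint of $I$ at which $\sigma_I\Psi_I=-1$. This endpoint lies in $\mathcal C$, so (EC.10) is at most $h^2-2h^2$. Hence $R^\star_\pm\le b_0-h^2/2$. Every affine policy therefore satisfies
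$$\big(R_+(\pi)-R_+^\star\big)+\big(R_-(\pi)-R_-^\star\big)\ge h^2.$$

*Step 3: testing.* The two conditional means differ by at most $Ch$, on a set of probability at most $Ch$. Even if $\vartheta$ and the other signs are revealed, the two data laws have Kullback–Leibler divergence at most $Cnh^3\le Cc_0^3$. For small $c_0$, their total variation distance is at most $1/2$.

The regret of a proper method is nonnegative. Its expected regret, averaged over $\sigma_I$, is therefore at least $h^2/4$. Average over independent uniform signs and over the prior. For some choice of signs,
$$\operatorname{Gap}_n(\hat\pi,P)\ge ch^{2+\epsilon_B}\ge cn^{-(2+\epsilon_B)/3}.$$
Since $\epsilon_B\to0$ as $B\to\infty$, part (a) follows.

**(b)** Let $U$ be independent of $X$, with density $L^{-1}\cos^2(\pi u/(2L))$ on $[-L,L]$. Then $g=0$, so $\pi_\vartheta$ is optimal among all policies and every regret is nonnegative.

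Let $\vartheta$ range over a fixed small ball whose closure lies in $\mathcal N$. Let $\vartheta'$ be $\vartheta$ with its intercept increased by $s=c_0n^{-1/2}$. The squared Hellinger distance between the two data laws is at most $Cns^2$. For small $c_0$, their total variation distance is at most $1/2$.

The set $\{x:-2s/3<\vartheta\tilde x<-s/3\}$ has probability at least $cs$. On it, the suboptimalities of any decision under $\vartheta$ and $\vartheta'$ sum to at least $s/3$. The two expected regrets of any method thus sum to at least $cs^2$. The prior density is bounded below near the ball, so integrating over $\vartheta$ gives $\operatorname{Gap}_n(\hat\pi,P)\ge c/n$. ∎
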